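# Eigenvalue distribution and iteration numbers for linear parabolic optimal control problems with an end-time target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Krylov iterations a parabolic control problem with an end-time target requires when the control cost $\lambda$ is small. The coefficients are bounded and measurable in space and time, and the diffusion coefficient is uniformly positive. We prove a sharp comparison principle for products of eigenvalues of the reduced Hessian, valid on arbitrarily changing conforming meshes. For almost every end time, the undiscretized Hessian obeys a Weyl law that involves only the diffusion coefficient at that time. In exact arithmetic and with exact solves, this yields an explicit asymptotic bound of order $\lambda^{-d/(2d+2)}$ for the number of CG iterations in $d$ space dimensions. Its constant is attained in the worst case under a spacing condition on the eigenvalues, which holds for constant coefficients on almost every box. MINRES for the all-at-once system with Blank's approximate preconditioner is never faster in the worst case, and it satisfies nearly the same bound.

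## 1 Introduction

A linear parabolic control problem can be solved by applying CG to the reduced Hessian, or by applying a preconditioned Krylov method to the full optimality system. For targets given on the whole time horizon, preconditioners are analyzed in [12, 14]. For an end-time target and a time-independent self-adjoint operator, the eigenvalues of a time-parallel method are computed in [5].

Blank [4] treats an end-time target with bounded measurable coefficients and meshes that vary in time. The spectrum of the reduced Hessian is enclosed there in a mesh-independent interval $[\lambda,\lambda+\gamma]$, and a preconditioner for the full system is derived from [9]. Which formulation is more efficient is left open.

The experiments in [4] show two effects which the interval does not explain. The largest eigenvalue is the same for $d=2$ and $d=3$, but the iteration numbers double. It changes by several orders of magnitude with the zero-order coefficient, while the iteration numbers hardly move. We therefore ask *which data of the equation determine the iteration numbers of these two solvers*.

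It is classical that outlying eigenvalues cost few iterations [1] and that compact perturbations of the identity lead to superlinear convergence [10]. For unregularized problems with power-law spectra, the order of convergence of CG is known [13, 17]. Beckermann and Kuijlaars [2] obtain $k$-th root asymptotics from Rakhmanov's constrained equilibrium problem [15]. That problem underlies our constant as well, but root asymptotics cannot resolve a fixed tolerance. These theories also take the eigenvalues as given. Here the eigenvalues are those of a Gramian built from noncommuting operators with no regularity in time. Bounds for eigenvalue products of Lyapunov matrix differential equations, based on mean inequalities, are given in [11]. We know of no Weyl law in the present setting.

For a fixed tolerance $\varepsilon\le1/2$ and $\lambda\to0$, our answer is

$$
C_d\Big(\int_\Omega\alpha(T,x)^{-d/2}dx\Big)^{\frac1{d+1}}\Big(\frac{\operatorname{arcosh}(1/\varepsilon)}{\sqrt\lambda}\Big)^{\frac d{d+1}},
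\qquad
C_d^{\,d+1}=\Big(\frac{d+1}{2d}\Big)^d\frac{\sqrt\pi}{(8\pi)^{d/2}\,\Gamma(\frac{d+1}2)} .
\tag{1}
$$

Here $\alpha$ is the diffusion coefficient, which we assume uniformly positive. For almost every $T$, (1) is an asymptotic upper bound for the number of CG iterations of the undiscretized problem. Under the spacing condition (14) it is the asymptotic worst-case number. All statements on iterations assume exact arithmetic and exact solves with the mass and state matrices.

Section 2 fixes the notation. Section 3 contains the comparison principle and the Weyl law. Section 4 proves (1), together with bounds that are uniform in the discretization. Section 5 treats the all-at-once approach.

## 2 Problem formulation and discretization

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $Q=(0,T)\times\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. The problem is to minimize $\frac12\|y(T)-y_\Omega\|^2+\frac\lambda2\|u\|_{L^2(Q)}^2$ subject to $y(0)=y_0$ and

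$$
\langle\partial_ty,\varphi\rangle+a(t;y,\varphi)=(u,\varphi)\quad\forall\varphi\in H^1(\Omega),
\qquad a(t;y,\varphi):=(\alpha\nabla y,\nabla\varphi)+(cy,\varphi).
$$

Throughout,

$$
\alpha,c\in L^\infty(Q),\qquad\alpha\ge\alpha_0>0,\qquad c\ge c_0,\qquad b:=\max\{0,-c_0\}.
$$

As in [4] we use dG(0) with steps $\tau_1,\dots,\tau_N$ and finite-dimensional spaces $X_n\subset H^1(\Omega)$. Thus $y_n,u_n\in X_n$ and

$$
\tfrac1{\tau_n}(y_n-y_{n-1},\varphi)+a^{(n)}(y_n,\varphi)=(u_n,\varphi)\qquad\forall\varphi\in X_n,
\tag{2}
$$

where $a^{(n)}$ is the mean of $a$ over the $n$-th interval. A discretization is *admissible* if $\tau_nb\le1/2$ for all $n$. No relation between the spaces $X_n$ is required.

Let $S$ map the control to the final state for $y_0=0$, with or without discretization. With the $L^2(Q)$ scalar product on controls, the reduced Hessian is

$$F=\lambda I+S^*S.$$

Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the eigenvalues of $SS^*$, counted with multiplicity. Apart from $\lambda$, the spectrum of $F$ consists of the numbers $\lambda+\mu_j$.

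Let $\mathcal M$ be the block diagonal mass matrix with last block $M_N$, and let $D=\operatorname{blkdiag}(\tau_nI)$. Write (2) with $y_0=0$ as $\mathcal K\bar y=\mathcal M\bar u$. The all-at-once matrix and the preconditioner used in the computations of [4] are

$$
\mathcal T=\begin{pmatrix}e_Ne_N^T\otimes M_N&0&\mathcal K^TD\\0&\lambda D\mathcal M&-D\mathcal M\\D\mathcal K&-D\mathcal M&0\end{pmatrix},
\qquad
\overline{\mathcal P}=\begin{pmatrix}\mathcal K^TD\mathcal M^{-1}\mathcal K&-\mathcal K^TD&0\\-D\mathcal K&(1+\lambda)D\mathcal M&0\\0&0&D\mathcal M\end{pmatrix}.
$$

In the notation of [4], $\overline{\mathcal P}$ is $\mathcal P_{\mathcal T}$ with $W$ replaced by $\overline W$.

Define

$$
E_k^{\rm red}=\min_{\deg p\le k,\ p(0)=1}\ \max_{\eta\in\operatorname{spec}F}|p(\eta)|,
$$

and define $E_k^{\rm all}$ in the same way with $\overline{\mathcal P}^{-1}\mathcal T$ in place of $F$. These are the worst-case reduction factors of the CG error in the energy norm and of the MINRES residual in the $\overline{\mathcal P}^{-1}$-norm [8, Section 3.1]. For $0<\varepsilon\le1/2$, let $k^{\rm red}$ and $k^{\rm all}$ be the first $k$ for which the respective factor is at most $\varepsilon$, and put

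$$L=\operatorname{arcosh}(1/\varepsilon)>1.$$

The letter $C$ denotes constants which may change from line to line.

## 3 Eigenvalue distribution for the reduced problem formulation

We use three facts on singular values $s_j(\cdot)$, see [7, Chapter II]. For nonincreasing nonnegative sequences write $x\prec y$ if $x_1\cdots x_k\le y_1\cdots y_k$ for all $k$.

- Horn's inequality states that $(s_j(XY))_j\prec(s_j(X)s_j(Y))_j$.
- Ky Fan's inequality states that $s_{j+l-1}(X+Y)\le s_j(X)+s_l(Y)$.
- By Weyl's theorem, $x\prec y$ implies $\sum_{j\le k}f(x_j)\le\sum_{j\le k}f(y_j)$ if $f$ is continuous and increasing on $[0,\infty)$ and $f(e^t)$ is convex.

The choice $f(x)=\log(1+x/\tau)$ gives

$$
x\prec y\quad\Longrightarrow\quad(x_j+\tau)_j\prec(y_j+\tau)_j\qquad(\tau>0).
\tag{3}
$$

Let $\tilde\alpha\in L^\infty(\Omega)$ be uniformly positive, and let $0=\Lambda_1(\tilde\alpha)<\Lambda_2(\tilde\alpha)\le\dots$ be the Neumann eigenvalues of $-\operatorname{div}(\tilde\alpha\nabla\,\cdot)$. The theorem of Birman and Solomyak [3] states that

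$$
\frac1{2\Lambda_j(\tilde\alpha)}\sim\Big(\frac{w(\tilde\alpha)}j\Big)^{2/d},
\qquad
w(\tilde\alpha):=\frac{\int_\Omega\tilde\alpha^{-d/2}dx}{(8\pi)^{d/2}\,\Gamma(1+d/2)} .
\tag{4}
$$

### 3.1 A comparison principle

Put $a_j=\Lambda_j(\alpha_0)+c_0$. In the discrete and the undiscretized case, respectively, define

$$
\mu_j^0=\sum_{n=1}^N\tau_n\prod_{l=n}^N(1+\tau_la_j)^{-2},
\qquad
\mu_j^0=\int_0^Te^{-2a_js}\,ds .
$$

**Theorem 3.1.** *For every admissible discretization, and for the undiscretized problem,*

$$\mu_1\cdots\mu_k\le\mu_1^0\cdots\mu_k^0\qquad\text{for all }k.$$

*Equality holds if $\alpha\equiv\alpha_0$, $c\equiv c_0$ and, in the discrete case, every $X_n$ contains the first $k$ Neumann eigenfunctions.*

*Proof.* Let $A_n$ be the operator of $a^{(n)}$ on $X_n$, let $\Pi_n$ be the $L^2$-projection onto $X_n$, and put $R_n=(I+\tau_nA_n)^{-1}\Pi_n$. Then $R_n$ is self-adjoint and nonnegative, and the min-max principle gives $s_j(R_n)\le(1+\tau_na_j)^{-1}$. Since $y_n=R_n(y_{n-1}+\tau_nu_n)$, we have $SS^*=G_N$, where

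$$G_0=0,\qquad G_n=R_n(G_{n-1}+\tau_nI)R_n .$$

If $s(G_{n-1})\prec g$, then (3) and Horn's inequality give

$$s(G_n)\prec\big((g_j+\tau_n)(1+\tau_na_j)^{-2}\big)_j .$$

Induction proves the discrete claim.

In the undiscretized case let $U(t,s)$ be the evolution operator. We use the volume argument of [16, Chapter V]. The Gram determinant of $k$ solutions of the homogeneous equation is absolutely continuous. As long as it is positive, its logarithmic derivative is $-2$ times the trace of $a(t;\cdot,\cdot)$ on their span. This trace is at least $a_1+\dots+a_k$. Hence

$$
s(U(t,s))\prec\big(e^{-(t-s)a_j}\big)_j .
\tag{5}
$$

In particular $G(t)=\int_0^tU(t,s)U(t,s)^*ds$ is compact. With $U=U(t+\tau,t)$ we have

$$G(t+\tau)\le UG(t)U^*+\tau e^{2b\tau}I .$$

The same induction, with $\tau=T/N$, gives

$$s(G(T))\prec\Big(\tau e^{2b\tau}\sum_{n=0}^{N-1}e^{-2n\tau a_j}\Big)_j .$$

Since $G(T)=SS^*$, the claim follows as $N\to\infty$. The equality cases follow by diagonalization. ∎

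**Corollary 3.2.** *For every admissible discretization, and for the undiscretized problem, the following holds.*

*(a) There is $C=C(\Omega,\alpha_0,T)$ with $\mu_j\le Cj^{-2/d}$ for all $j\ge C(1+b)^{1+d/2}$.*

*(b) For each $w>e\,w(\alpha_0)$, where $e$ is Euler's number, there is $j_0=j_0(w,\Omega,\alpha_0,c_0,T)$ with $\mu_j\le(w/j)^{2/d}$ for all $j\ge j_0$.*

*Proof.* By Theorem 3.1 it suffices to bound $(\mu_1^0\cdots\mu_j^0)^{1/j}$. Admissibility gives $\mu_i^0\le Te^{4bT}$. If $a_i>0$, then also $\mu_i^0\le1/(2a_i)$. In the discrete case this follows by induction from

$$\big(\tfrac1{2a}+\tau\big)(1+\tau a)^{-2}\le\tfrac1{2a}.$$

Now (b) follows from (4) and $(j!)^{1/j}\sim j/e$.

For $i>m:=\lceil C(1+b)^{d/2}\rceil$ we have $a_i\ge i^{2/d}/C$. Therefore

$$
\mu_1^0\cdots\mu_j^0\le\big(Te^{4bT}m^{2/d}\big)^mC^j(j!)^{-2/d}\qquad(j>m).
$$

The first factor is at most $e^{C(1+b)m}$, which proves (a). ∎

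### 3.2 A Weyl law

Suppose that there is $\alpha_T\in L^\infty(\Omega)$ with

$$
\frac1r\int_{T-r}^T\|\alpha(t,\cdot)-\alpha_T\|_{L^1(\Omega)}\,dt\to0\qquad(r\to0).
\tag{6}
$$

For any bounded measurable $\alpha$, Lebesgue's differentiation theorem shows that (6) holds for almost every end time, with $\alpha_T=\alpha(T,\cdot)$.

**Theorem 3.3.** *Under (6), the eigenvalues of the undiscretized problem satisfy*

$$\mu_j\sim\big(w(\alpha_T)/j\big)^{2/d}\qquad(j\to\infty).$$

*Proof.* Let $S_T$ be the operator $S$ for the coefficients $\alpha_T$ and $c=0$. Let $\varphi_i$ be orthonormal eigenfunctions for $\Lambda_i=\Lambda_i(\alpha_T)$. Then $s_j(S_T)^2=\int_0^Te^{-2\Lambda_js}ds$ has the asserted asymptotics by (4). We show that

$$
s_j(S-S_T)=o(j^{-1/d}).
\tag{7}
$$

The theorem then follows from Ky Fan's inequality, applied in both directions with $l$ an arbitrarily small fraction of $j$.

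Fix integers $M,K\ge2$, let $j$ be large, and put $\delta=j^{-2/d}$. Let $\chi$ be multiplication by the indicator of $(T-M\delta,T)$. Let $\Pi$ be the projection onto the span of $\varphi_1,\dots,\varphi_{Kj}$. The constants $C$ do not depend on $j,M,K$. We use the standard estimate

$$
\|y\|_{L^\infty(L^2)}^2+\|y\|_{L^2(H^1)}^2\le C\big(\|f_1\|_{L^1(L^2)}^2+\|f_2\|_{L^2((H^1)')}^2\big)
\tag{8}
$$

for solutions with zero initial value and right-hand side $f_1+f_2$.

*Step 1: early controls.* The operator $S(I-\chi)$ is the product of $U(T,T-M\delta)$ and the control-to-state map for the end time $T-M\delta$. Horn's inequality, (5), Theorem 3.1 and the proof of Corollary 3.2 give

$$
s_j(S(I-\chi))^2\le\Big(\prod_{i\le j}e^{-2M\delta a_i}\mu_i^0\Big)^{1/j}\le C\delta e^{-M/C}.
\tag{9}
$$

*Step 2: late controls, high frequencies.* We have no $H^1$ bound at time $T$, so we select a nearby time, as in the Courant–Lebesgue lemma. Let $u=\chi u$ have norm one. By (8), its state satisfies $\|y\|^2_{L^2(H^1)}\le CM\delta$. Averaging with respect to $dr/r$ gives $r\in(\delta K^{-2/d},\delta K^{-1/d})$ such that $v=y(T-r)$ satisfies

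$$r\|v\|_{H^1}^2\le CM\delta/\log K .$$

Applying (8) to $y-v$ on $(T-r,T)$ gives $\|y(T)-v\|^2\le Cr(1+\|v\|_{H^1}^2)$. Moreover,

$$\|(I-\Pi)v\|^2\le C\|v\|_{H^1}^2/\Lambda_{Kj+1}\le Cr\|v\|_{H^1}^2 .$$

Thus

$$
\|(I-\Pi)S\chi\|^2\le C\delta\big(M/\log K+K^{-1/d}\big).
\tag{10}
$$

Estimates (9) and (10) hold for $S_T$ as well.

*Step 3: the functions $\rho_n=n^{-1-2/d}\sum_{i\le n}|\nabla\varphi_i|^2$ are uniformly integrable.* For $\zeta\in L^\infty(\Omega)$ and small $|t|$, the variational principle for eigenvalue sums gives

$$
\sum_{i\le n}\Lambda_i(\alpha_T+t\zeta)\le\sum_{i\le n}\Lambda_i+t\,n^{1+2/d}\int_\Omega\zeta\rho_n .
$$

By (4), the left side divided by $n^{1+2/d}$ tends to $\Psi(t)=\frac d{2(d+2)}w(\alpha_T+t\zeta)^{-2/d}$. Letting $n\to\infty$ and then $t\to0$ from either side shows that $\int\zeta\rho_n\to\Psi'(0)$. Hence $\rho_n$ converges weakly in $L^1(\Omega)$ to a multiple of $\alpha_T^{-1-d/2}$. The Dunford–Pettis theorem gives uniform integrability.

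*Step 4: late controls, low frequencies.* Put

$$\omega_j(x)=\frac1{M\delta}\int_{T-M\delta}^T|\alpha(t,x)-\alpha_T(x)|^2dt .$$

These functions are uniformly bounded and tend to zero in $L^1(\Omega)$ by (6). Step 3 therefore gives $\int\omega_j\rho_{Kj}\to0$.

We have $S_T^*\varphi_i=e^{-\Lambda_i(T-t)}\varphi_i$. The difference $(S^*-S_T^*)\varphi_i$ solves the adjoint equation with zero final value. Its right-hand side has $(H^1)'$-norm at most $\|(\alpha-\alpha_T)\nabla\varphi_i\|+C$. Estimate (8), backward in time, bounds the Hilbert–Schmidt norm:

$$
\begin{aligned}
\|\Pi(S-S_T)\chi\|_{HS}^2&=\sum_{i\le Kj}\|\chi(S^*-S_T^*)\varphi_i\|^2_{L^2(Q)}\\
&\le C(M\delta)^2\Big((Kj)^{1+2/d}\int_\Omega\omega_j\rho_{Kj}+Kj\Big)=o(j\delta).
\end{aligned}
$$

Consequently $s_j(\Pi(S-S_T)\chi)^2=o(\delta)$. Together with (9), (10) and Ky Fan's inequality, this yields

$$
\limsup_{j\to\infty}j^{2/d}s_{3j}(S-S_T)^2\le C\big(e^{-M/C}+M/\log K+K^{-1/d}\big).
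$$

Letting $K\to\infty$ and then $M\to\infty$ proves (7). ∎

The next statement connects these eigenvalues with those of the matrices.

**Proposition 3.4.** *Consider discretizations with $X_n=X_h$ independent of $n$, $\max\tau_n\to0$, and $\operatorname{dist}_{H^1}(\varphi,X_h)\to0$ for every $\varphi\in H^1(\Omega)$. Their eigenvalues $\mu_j$ converge to the undiscretized ones, uniformly in $j$.*

*Proof.* Extend the discrete operators $S_l$ to $L^2(Q)$ by projecting the control. Since $S$ is compact, norm convergence $S_l\to S$ follows once we show that $u_l\rightharpoonup u$ implies $S_lu_l\to Su$.

The discrete states $y_l$ are bounded in $L^\infty(L^2)\cap L^2(H^1)$. Summing (2) in time and passing to the limit identifies their weak limit as the state $y$ of $u$. It also gives $y_l(t)\rightharpoonup y(t)$ in $L^2(\Omega)$ for every $t$. Hence $y_l\to y$ in $L^2((H^1)')$ and, by interpolation, in $L^2(Q)$. Testing (2) with the state gives

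$$\tfrac12\|y_l(T)\|^2+\int_Q\alpha|\nabla y_l|^2\le\int_Q(u_l-cy_l)y_l .$$

Weak lower semicontinuity and the energy identity for $y$ imply $\limsup\|y_l(T)\|\le\|y(T)\|$. So $y_l(T)\to y(T)$ strongly. ∎

## 4 Iteration numbers for the reduced problem formulation

We need the beta integrals

$$
I_d:=\int_0^1(1-u^{2/d})^{-1/2}du=\frac{\sqrt\pi\,\Gamma(1+d/2)}{\Gamma(\frac{d+1}2)},
\qquad
\int_0^1(1-u^{2/d})^{1/2}du=\frac{I_d}{d+1}.
$$

Define

$$
k_*(w,\theta)=(I_dw)^{\frac1{d+1}}\Big(\frac{(d+1)\,\theta}{2d\sqrt\lambda}\Big)^{\frac d{d+1}},
$$

so that (1) equals $k_*(w(\alpha_T),L)$.

Both lemmas below use the same scaling. Given $w,\theta,\sigma>0$, choose integers $m=m(\lambda)$ such that, as $\lambda\to0$,

$$
2\sigma m\sqrt{\lambda/\beta}\to\theta,\qquad\text{where }\beta:=(w/m)^{2/d}.
\tag{11}
$$

Then

$$
I_dm\sim(\sigma_d/\sigma)^{\frac d{d+1}}\,k_*(w,\theta),\qquad\sigma_d:=\frac{dI_d}{d+1}.
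\tag{12}
$$

### 4.1 Upper bound

We place zeros at the eigenvalues above $\beta$. On $[0,\beta]$ we complete them to a nearly equioscillating polynomial, in the manner of Bernstein and Szegő.

**Lemma 4.1.** *Fix $w,\theta>0$, $\kappa>1$ and $j_0\in\mathbb N$. Let $x_j\ge0$, possibly depending on $\lambda$, satisfy $x_j\le(w/j)^{2/d}$ for $j\ge j_0$. For small $\lambda$ there are real polynomials $P_\lambda$ of degree at most $\kappa k_*(w,\theta)$ such that*

$$
\limsup_{\lambda\to0}\ \sup_{x\in\{0,x_1,x_2,\dots\}}|P_\lambda(x)|\le1
$$

*and $P_\lambda(\lambda s^2)\to\cos\theta s$ locally uniformly for $s\in\mathbb C$.*

*Proof.* Fix a small $\delta>0$, on which the constants may depend. Use (11) with

$$\sigma=(1+\delta)I_d-\int_0^{1-\delta}(1-u^{2/d})^{1/2}du .$$

For $j\in\mathcal J:=\{j:j_0\le j\le(1-\delta)m\}$ put

$$
v_j=\big(1-(j/m)^{2/d}\big)^{1/2},\qquad r_j=\frac{1-v_j}{1+v_j},\qquad g(z)=\prod_{j\in\mathcal J}\frac{1+r_jz}{1+r_j}.
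$$

The $r_j$ stay bounded away from $1$. With $z=e^{i\psi}$ and $x=\beta\sin^2(\psi/2)=\beta(2-z-1/z)/4$ we have

$$q(x):=\prod_{j\in\mathcal J}\big(1-x(j/w)^{2/d}\big)=g(z)g(1/z).$$

Let $n=\lceil(1+\delta)I_dm\rceil-|\mathcal J|$ and

$$f(z)=z^ng(z)/g(1/z)=e^{i\phi(\psi)},\qquad\phi(0)=0 .$$

The phase $\phi$ is holomorphic with $\phi''=O(m)$ in a fixed strip around the real axis, and

$$
\phi'(\psi)=n+|\mathcal J|-\sum_{j\in\mathcal J}\frac{1-r_j^2}{1+r_j^2+2r_j\cos\psi}.
$$

At $\psi=0$ the sum is $\sum v_j$, so $\phi'(0)/m\to\sigma$. For real $\psi$ the sum is at most $\sum1/v_j\le I_dm$, so $\phi'\ge\delta I_dm$. Hence there is a fixed $\rho>1$ with $|f(z)|\ge e^{m/C}$ for $\rho\le|z|\le\rho^2$.

On this annulus split the Laurent series of $\log(1+f^{-2})$ as $\ell_++\ell_-$, where $\ell_+$ contains the nonnegative powers. Then $\ell_+$ is holomorphic for $|z|<\rho^2$, and it is $O(e^{-m/C})$ for $|z|\le\rho$. The function

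$$
p=\frac{f(z)+1/f(z)}{2g(z)g(1/z)}\,e^{-\ell_+(z)-\ell_+(1/z)},\qquad\rho^{-2}<|z|<\rho^2,
$$

is invariant under $z\mapsto1/z$. For $|z|>\rho$ it equals

$$\tfrac12z^ng(1/z)^{-2}e^{\ell_-(z)-\ell_+(1/z)},$$

which is holomorphic on the whole exterior and is $O(|z|^n)$. Therefore $p$ is a real polynomial of degree at most $n$ in $x$, and

$$
p(x)q(x)=\big(1+O(e^{-m/C})\big)\cos\phi(\psi)\qquad(|\operatorname{Im}\psi|\le\log\rho).
\tag{13}
$$

Set

$$P_\lambda(x)=p(x)\prod_{j<m}\Big(1-\frac x{\max\{x_j,\beta\}}\Big).$$

This polynomial vanishes at every $x_j>\beta$. On $[0,\beta]$ the product lies between $0$ and $q(x)$, so $|P_\lambda|\le1+o(1)$ there by (13).

Let $x=\lambda s^2$ with $s$ bounded. Then the product and $q(x)$ are both $1+O(m\lambda/\beta)=1+O(1/m)$. Moreover $\psi=2\arcsin(s\sqrt{\lambda/\beta})=O(1/m)$, and so $\phi(\psi)\to\theta s$ by (11). This proves the convergence.

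Finally, $\deg P_\lambda\le((1+\delta)I_d+\delta)m+O(1)$. Since $\sigma\to\sigma_d$ as $\delta\to0$, (12) gives the degree bound for small $\delta$. ∎

### 4.2 Lower bound

CG does not see multiplicities, so a lower bound needs more than a Weyl law. We use the condition that, for some $w,M>0$ and all large $j$,

$$
\mu_j^{-1/2}=(j/w)^{1/d}+O(1),\qquad\mu_j-\mu_{j+1}\ge j^{-M}.
\tag{14}
$$

**Lemma 4.2.** *Assume (14), and fix $\theta>0$ and $\kappa<1$. If $\deg P_\lambda\le\kappa k_*(w,\theta)$ and $|P_\lambda|\le1$ on $\{0,\mu_1,\mu_2,\dots\}$, then*

$$\limsup_{\lambda\to0}|P_\lambda(-\lambda)|\le\cosh\theta .$$

*Proof.* We interpolate at a suitable subset of the eigenvalues.

*Step 1: a density for the nodes.* Let $\omega_r(s)=\frac2\pi(r^2-s^2)^{-1/2}$ on $(0,r)$, extended by zero. The integral $\int\log|1-t^2/s^2|\,\omega_r(s)\,ds$ equals $0$ for $0\le t\le r$ and $2\operatorname{arcosh}(t/r)$ for $t>r$. For small $\delta>0$ we superpose these arcsine densities, as in [6]:

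$$
\varrho=dI_d\int_1^\infty\omega_r\,r^{-d-1}dr+\delta\int_0^1\omega_r\,r\,dr .
$$

This function is positive and continuous on $[0,\infty)$. Wallis' formula gives $I_d\int_0^\infty\omega_r(s)r^{-d-1}dr=s^{-d-1}$. Hence

$$
\varrho(s)\le d\,s^{-d-1},\qquad\int_0^\infty\varrho=I_d+\frac\delta2,\qquad\pi\varrho(0)=2(\sigma_d+\delta).
$$

Fix $B\ge1$ with $\int_0^B\varrho\ge I_d$. Then

$$
\int_0^B\log|1-t^2/s^2|\,\varrho(s)\,ds\ge\delta\min\{t^2,1\}\qquad(0\le t\le\sqrt2B).
\tag{15}
$$

Indeed, over $(0,\infty)$ the first part of $\varrho$ contributes a nonnegative amount. The second part contributes an increasing function which equals $\delta t^2$ on $[0,1]$. The integrand is nonpositive for $s>B$.

*Step 2: the nodes.* Use (11) with $\sigma=\sigma_d+\delta$. Constants may depend on $\delta$, and $m$ is large. Put

$$\Phi(s)=m\int_0^{\min\{s,B\}}\varrho,\qquad n=\lfloor\Phi(B)\rfloor .$$

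For $1\le i\le n$ define $\xi_i$ by $\Phi(\xi_i)=i$, and set

$$J_i=\lceil m\xi_i^{-d}\rceil,\qquad x_i=\mu_{J_i}=:\beta t_i^2 .$$

The bound $\varrho\le d\,s^{-d-1}$ makes the $J_i$ strictly decreasing. We have $\xi_i\asymp i/m$ and $\xi_{i+1}-\xi_i\asymp1/m$, and hence $m/C\le J_i\le Cm^{d+1}$. By (14), $1/t_i=1/\xi_i+O(m^{-1/d})$, so

$$
|t_i-\xi_i|\le Cm^{-1/d}\xi_i^2 .
\tag{16}
$$

Furthermore, for some $C_0$,

$$
|1-t_i^2/t_j^2|\ge(1+i)^{-C_0}\qquad(j\ne i).
\tag{17}
$$

For $i\le\sqrt m$ this holds because the error in (16) is $o(1/m)$ for $t_i$ and its neighbors. For $i>\sqrt m$ the second part of (14) gives the lower bound $m^{-C}\ge i^{-2C}$.

*Step 3: the products $Y_i=\prod_{j\ne i}|1-t_i^2/t_j^2|$.* Fix $i$ and write $t=t_i$. Let $\mathcal N(s)$ count the $j\ne i$ with $t_j\le s$. By (16),

$$
|\mathcal N-\Phi|(s)\le C\min\big\{ms,\ 1+m^{1-1/d}\min\{s^2,1\}\big\}.
$$

Put $H(s)=\max\{\log|1-t^2/s^2|,\,-C_0\log(1+i)\}$. By (17), $\log Y_i=\int H\,d\mathcal N$. By (15), $\int H\,d\Phi\ge mt^2/C$.

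We have $|H'|\le3/s$ on $(0,t/2)$ and $|H'|\le3t^2/s^3$ on $(2t,\infty)$. The variation of $H$ on $(t/2,2t)$ is at most $C\log(1+i)$. Integration by parts and $t\asymp i/m$ give

$$
\Big|\int H\,d(\mathcal N-\Phi)\Big|\le C\log(1+i)+Cm^{1-1/d}t^2\log m .
$$

For large $m$ the last term is absorbed by $mt^2/C$. Thus there is an integer $C_1\ge1$ such that

$$Y_i\ge(1+i)^{-C_1}\qquad(1\le i\le n).$$

*Step 4: interpolation.* Let $l=\lceil\delta m/C_1\rceil$ and

$$q(x)=\Big(\frac{\sin l\psi}{l\sin\psi}\Big)^{2C_1},\qquad x=4B^2\beta\sin^2\psi .$$

This is a polynomial of degree at most $\delta m$ with positive zeros and $q(0)=1$. Hence $q(-\lambda)\ge1$. Also $0\le q(x_i)\le\min\{1,Ci^{-2C_1}\}$.

If $\delta$ is small enough, (12) gives $\deg(P_\lambda q)\le n$. Lagrange interpolation at $0,x_1,\dots,x_n$ yields

$$
|P_\lambda(-\lambda)|\le\prod_{j=1}^n\Big(1+\frac\lambda{x_j}\Big)\Big(1+\sum_{i=1}^n\frac\lambda{\lambda+x_i}\,\frac{q(x_i)}{Y_i}\Big).
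$$

By (11) and (16), $\lambda/x_j\to\theta^2/(\pi j)^2$ for each $j$, and $\lambda/x_j\le Cj^{-2}$ uniformly. So the product tends to $\sinh\theta/\theta$, and

$$Y_i\to\prod_{j\ne i}|1-i^2/j^2|=\tfrac12 .$$

The summands are at most $Ci^{-2}$. Dominated convergence gives

$$
\limsup_{\lambda\to0}|P_\lambda(-\lambda)|\le\frac{\sinh\theta}\theta\Big(1+2\sum_{i\ge1}\frac{\theta^2}{\theta^2+\pi^2i^2}\Big)=\cosh\theta .\qquad∎
$$

### 4.3 The iteration numbers

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$. In (b)–(d), $\varepsilon$ is fixed and $\lambda\to0$.*

*(a) For every admissible discretization and every $\lambda>0$,*

$$k^{\rm red}\le C(\Omega,\alpha_0,T)\Big((1+b)^{1+d/2}+L+\big(L/\sqrt\lambda\big)^{\frac d{d+1}}\Big).$$

*(b) Uniformly over all admissible discretizations and all coefficients with $\alpha\ge\alpha_0$ and $c\ge c_0$,*

$$k^{\rm red}\le(1+o(1))\,e^{\frac1{d+1}}\,k_*(w(\alpha_0),L).$$

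*(c) For the undiscretized problem, under (6),*

$$k^{\rm red}\le(1+o(1))\,k_*(w(\alpha_T),L).$$

*(d) If in (c) the eigenvalues also satisfy (14), then $k^{\rm red}\sim k_*(w(\alpha_T),L)$. This is the case for constant coefficients on $\Omega=\prod_{r=1}^d(0,l_r)$, for almost every $(l_1,\dots,l_d)$.*

*Proof.* (a) Following [1], place zeros at $\lambda+\mu_1,\dots,\lambda+\mu_{j-1}$ and use a Chebyshev polynomial on $[\lambda,\lambda+\mu_j]$. This gives

$$k^{\rm red}\le j+\tfrac L2\sqrt{1+\mu_j/\lambda}.$$

Apply Corollary 3.2(a) with $j=\lceil C(1+b)^{1+d/2}+(L/\sqrt\lambda)^{d/(d+1)}\rceil$.

(b), (c) Apply Lemma 4.1 with $x_j=\mu_j$ and $\theta>L$. Corollary 3.2(b) permits any $w>e\,w(\alpha_0)$, and Theorem 3.3 permits any $w>w(\alpha_T)$. The residual polynomial $P_\lambda(\eta-\lambda)/P_\lambda(-\lambda)$ gives

$$\limsup_{\lambda\to0}E_k^{\rm red}\le1/\cosh\theta<\varepsilon\qquad\text{for }k=\lfloor\kappa k_*(w,\theta)\rfloor .$$

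Now let $\kappa,w,\theta$ decrease to their limiting values. The bound in (b) is uniform because the $x_j$ in the lemma may depend on $\lambda$.

(d) Theorem 3.3 forces $w=w(\alpha_T)$ in (14). For $\theta<L$ and $\kappa<1$, Lemma 4.2 gives

$$\liminf_{\lambda\to0}E_k^{\rm red}\ge1/\cosh\theta>\varepsilon\qquad\text{for }k=\lfloor\kappa k_*(w,\theta)\rfloor .$$

This proves the lower bound.

On a box with constant coefficients, $\mu_j=\int_0^Te^{-2(\Lambda_j+c)s}ds$, and the $\Lambda_j$ are the numbers $\alpha\pi^2\sum_rn_r^2/l_r^2$ with $n\in\mathbb N_0^d$. Counting lattice points with an error of the order of the surface area gives the first part of (14).

By the Borel–Cantelli lemma, almost every box admits a constant $C$ with

$$\Big|\sum_rz_rl_r^{-2}\Big|\ge|z|^{-d}/C\qquad\text{for all }z\in\mathbb Z^d\setminus\{0\}.$$

Thus $\Lambda_{j+1}-\Lambda_j\ge\Lambda_{j+1}^{-d}/C$, which gives the second part of (14). ∎

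For fixed $k$ and $\lambda$, the factor $E_k^{\rm red}$ converges along the discretizations of Proposition 3.4. Indeed, the spectra converge to an infinite set, so the optimal polynomials have bounded coefficients. The comparisons with $\varepsilon$ in the proof are strict. Hence (c) and (d) also describe these discretizations once they are fine enough for the given $\lambda$.

Some spacing condition is necessary in (d). On the unit cube in $\mathbb R^3$ with constant coefficients, the $j$-th *distinct* eigenvalue of $SS^*$ is $O(1/j)$. The argument for (a) then gives $k^{\rm red}=O(\lambda^{-1/3})$ for the undiscretized problem, whereas (1) has order $\lambda^{-3/8}$.

## 5 Iteration numbers for the all-at-once approach

Replace the state by the control $z$ that produces it, so that $\bar z=\mathcal M^{-1}\mathcal K\bar y$, and call the third variable $q$. The quadratic forms of $\mathcal T$ and $\overline{\mathcal P}$ become

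$$
\|Sz\|^2+\lambda\|u\|_{L^2(Q)}^2+2(q,z-u)_{L^2(Q)}
$$

and

$$
\|z-u\|_{L^2(Q)}^2+\lambda\|u\|_{L^2(Q)}^2+\|q\|_{L^2(Q)}^2 .
$$

These forms also define the method for the undiscretized problem. In the variables $(z-u,\sqrt\lambda\,u,q)$, the preconditioned operator is $Z(S^*S)$, where

$$
Z(\mu)=\begin{pmatrix}\mu&\mu/\sqrt\lambda&1\\\mu/\sqrt\lambda&1+\mu/\lambda&0\\1&0&0\end{pmatrix}.
$$

**Theorem 5.1.** *For every admissible discretization, and for the undiscretized problem, the spectrum of $\overline{\mathcal P}^{-1}\mathcal T$ consists of $1$ and, for each $\mu\in\operatorname{spec}S^*S$, two numbers*

$$
\eta_-(\mu)\in\Big[-1,-\frac1{1+\lambda}\Big),\qquad\eta_+(\mu)\in\Big[1+\frac\mu\lambda,\ 1+\frac\mu\lambda+\mu\Big].
$$

*Moreover $E_k^{\rm red}\le E_k^{\rm all}$ for all $k$ and $\lambda$. In particular $k^{\rm red}\le k^{\rm all}$.*

*Proof.* The characteristic polynomial of $Z(\mu)$ is $(\eta-1)h(\eta)$ with

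$$h(\eta)=\eta^2-1-\frac\mu\lambda\big((1+\lambda)\eta+1\big).$$

The inclusions follow from

$$h(-1)=h(1+\mu/\lambda+\mu)=\mu,\qquad h\big(-\tfrac1{1+\lambda}\big)<0,\qquad h(1+\mu/\lambda)\le0 .$$

Since $\det Z(\mu)=-(1+\mu/\lambda)$, the matrix $Z(-\lambda)$ has a unit null vector $v$. Let $p$ be optimal for $E_k^{\rm all}$ and put

$$r(\eta)=v^Tp\big(Z(\eta-\lambda)\big)v .$$

As $Z$ is affine in $\mu$, this is a polynomial of degree at most $k$, and $r(0)=p(0)=1$. For $\mu\in\operatorname{spec}S^*S$, the symmetry of $Z(\mu)$ gives $|r(\lambda+\mu)|\le\|p(Z(\mu))\|_2\le E_k^{\rm all}$. ∎

In the other direction, the negative eigenvalues cost little.

**Theorem 5.2.** *Statements (b) and (c) of Theorem 4.3 hold for $k^{\rm all}$ with $L$ replaced by $L+2$. Under the assumptions of (d),*

$$
1\le\frac{k^{\rm all}}{k^{\rm red}}\le\Big(1+\frac2L\Big)^{\frac d{d+1}}+o(1)\qquad(\lambda\to0).
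$$

*Proof.* Use the variable $x=\lambda(\eta-1)=\lambda s^2$. The positive spectrum corresponds to $x=0$ and to points $x_j\in[\mu_j,(1+\lambda)\mu_j]$. The negative spectrum shrinks to $s^2=-2$, and $\eta=0$ corresponds to $s^2=-1$.

Take $P_\lambda$ from Lemma 4.1 for these $x_j$, with $\theta=L+2$ and with $w$ as in the proof of Theorem 4.3. We modify it so that its limit is close to

$$
f(s)=\frac{(s^2-2)\cos\theta s-2\sqrt2\,s\sin\theta s+4e^{-\sqrt2\theta}}{s^2+2}.
$$

The numerator vanishes at $\pm i\sqrt2$, so $f$ is entire. We have $(s^2-2)^2+8s^2=(s^2+2)^2$, $e^{-\sqrt2\theta}<0.015$ and $\operatorname{arcosh}3<1.763$. Hence

$$
\sup_{\mathbb R}|f|\le1.03,\qquad|f(i\sqrt2)|=(\sqrt2\theta-1)e^{-\sqrt2\theta}<1,
$$

$$
|f(i)|=\cosh(\theta-\operatorname{arcosh}3)-4e^{-\sqrt2\theta}\ge\cosh L+0.237\sinh L-0.06\ge1.12\cosh L .
$$

The function $f(s)-\cos\theta s$ is even, of exponential type $\theta$, and square integrable on $\mathbb R$. By the sampling theorem, its cardinal series at the zeros $\pm\zeta_j$ of $\cos\theta s$ converges uniformly on horizontal strips. So there are $l\in\mathbb N$ and real numbers $\gamma_j$ such that

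$$f_l(s)=\cos\theta s\,\Big(1+\sum_{j=1}^l\frac{\gamma_j}{s^2-\zeta_j^2}\Big)$$

differs from $f$ by at most $0.01$ for $|\operatorname{Im}s|\le2$.

By Hurwitz's theorem, $P_\lambda(\lambda s^2)$ has real zeros $\zeta_{j,\lambda}\to\zeta_j$ for $j\le l$. Therefore

$$
\tilde P_\lambda(x)=P_\lambda(x)\Big(1+\sum_{j=1}^l\frac{\gamma_j}{x/\lambda-\zeta_{j,\lambda}^2}\Big)
$$

is a polynomial of the same degree, and $\tilde P_\lambda(\lambda s^2)\to f_l(s)$ locally uniformly. For $x/\lambda\ge R$ with $R$ large, the bracket is $1+O(1/R)$, uniformly in small $\lambda$.

It follows that the maximum of $|\tilde P_\lambda|$ over the spectrum has upper limit at most $1.04$, while $\lim|\tilde P_\lambda(-\lambda)|\ge1.1\cosh L$. Thus $E_k^{\rm all}<\varepsilon$ for $k=\lfloor\kappa k_*(w,L+2)\rfloor$ and small $\lambda$. This proves the upper bounds. The last assertion follows from them, Theorem 5.1 and Theorem 4.3(d). ∎

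## 6 Conclusions and comparison with the numerical evidence

We report no new computations, but the results can be compared with those in [4].

For constant coefficients and spaces containing the constants, Theorem 3.1 gives $\mu_1=\mu_1^0$. This number depends on neither $\alpha$, $d$ nor the spatial mesh, as observed in [4], and it grows exponentially with $b$. The bound in Theorem 4.3(a) grows only polynomially with $b$. The leading term (1) does not contain $c$ at all, but it depends on $d$ and $\alpha$.

Take $\alpha=T=|\Omega|=1$, $c=-5$, $\lambda=10^{-3}$ and $\varepsilon=10^{-10}$. The condition number estimate predicts about $18\,000$ CG iterations. Formula (1) gives $29$ for $d=2$ and $36$ for $d=3$, and [4] reports 20–25 and 40–50. Only the magnitudes are comparable, since those runs use particular data, finite meshes, absolute residuals and floating-point arithmetic.

With exact solves and the preconditioner $\overline{\mathcal P}$, Theorem 5.1 decides the worst-case comparison of iteration numbers in favor of the reduced system. Together with Theorem 4.3(d), it shows that the deterioration of $\overline{\mathcal P}$ for small $\lambda$ occurs already in exact arithmetic. Under the assumptions of (d), the asymptotic loss relative to CG is below 7% for $\varepsilon=10^{-10}$ and $d\le3$. The gap reported in [4] is larger, and our results do not account for that. They also do not cover inexact solves, and we do not know whether the factor $e^{1/(d+1)}$ in Theorem 4.3(b) can be removed.
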